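# THE CAPACITY OF BLACK-BOX CERTIFIED DEFENSES: AN EXACT TRADE-OFF BETWEEN RADIUS, QUERIES, AND SHARED RANDOMNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying a language-model safety detector against $r$ token modifications by fixed-rate smoothing takes a number of samples exponential in $r$. Randomizing the corruption rate makes the certificate polynomial, but does not show that the defense can still separate harmful from benign inputs. We determine how much any black-box defense can separate, allowing arbitrary queries, adaptivity, and an arbitrarily trained detector. Consider $n$-token inputs over $V$ symbols, $r$ substitutions with $\log n\ll r\ll n$, and $N$ queries coordinated by a random seed with $S$ values. We prove that the largest randomly labeled task such a defense can solve has size $M$ given by
$$\log M=\min\{n\log V,\; nC_V(N^{-1/r})+\log S\}+o(n).$$
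Here $C_V(\lambda)=(1-\lambda)\frac{V-1}{V-2}\log(V-1)$ for $\lambda\ge 3/V$. Without a long seed, exponential cost is therefore unavoidable, and a fixed-rate kernel has the optimal exponent. Each random bit shared across queries doubles the attainable task size, and about $\log_2M$ such bits make polynomially many queries sufficient.

## 1 INTRODUCTION

A certified jailbreak defense has two duties. It must guarantee that a harmful request stays rejected after an attacker modifies it, and it must accept benign requests. Randomized smoothing provides the guarantee by evaluating a detector on corrupted copies of the request (Cohen et al., 2019; Chen et al., 2025). When tokens are masked independently with probability $\mu$, certifying $r$ modifications takes about $\mu^{-r}$ samples.

Anonymous (2027) draws the corruption rate from a Beta distribution and obtains certificates from polynomially many samples, provided the detector responds favorably on those samples. That work closes by asking for mechanisms that retain more information, together with detectors adapted to them. Behind this lies a basic question: if the defense and the detector are designed jointly, can large radii be certified cheaply without losing the ability to tell inputs apart?

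A lower bound for one kernel, or for an unfavorably chosen detector, does not answer this question. A defense might combine many kernels, choose later queries from earlier answers, or use a detector trained to give it hints. We allow all of these. We measure the ability to tell inputs apart by *capacity*, the logarithm of the number of randomly labeled inputs that the defense handles correctly.

The answer depends on where randomness is shared. Correlating the tokens *within* a query, as rate randomization does, cannot improve on the best fixed-rate kernel. Neither can adaptivity or training. Correlating *different* queries through a private seed increases capacity by exactly the length of the seed.

Our contributions are as follows. We first prove a finite-size lower bound for every black-box defense, training rule, and input distribution. We then construct a defense that meets this bound for uniform inputs under substitutions, at every seed rate. With insertions and deletions also allowed, our capacity bounds differ by a factor below $1.00003$ for a 32,000-token vocabulary. Finally, we show that the capacity per token of Beta-randomized masking vanishes with the radius, even with unlimited samples.

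## 2 Preliminaries and Related Work

### 2.1 Related Work

Text certificates have been obtained from masking and substitution (Chen et al., 2025), deletion (Huang et al., 2023), and enumeration of subsequences (Kumar et al., 2024). Established limits of smoothing concern certificates built from a single noise distribution (Blum et al., 2020; Yang et al., 2020). Ettedgui et al. (2022) show that probing with many distributions can escape such limits, so a general lower bound must allow this.

The closest query lower bounds concern privacy wrappers (Linder et al., 2025). In particular, Steinke & Steinke (2025) prove a covering-design trade-off between calls and retained data. Their proofs choose the black box adversarially, whereas our defender trains it. Panigrahy et al. (2010) allow arbitrary preprocessing and relate the random-label task used here to metric expansion. Their general bounds require a bounded table and weaken rapidly with the number of probes. Our detector has unbounded size, and the obstruction comes from soundness.

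Our lower bound combines weak regularity (Frieze & Kannan, 1999), entropy-based conditioning (Tao, 2006), and the log-Sobolev inequalities of the complete graph (Diaconis & Saloff-Coste, 1996; Gu & Polyanskiy, 2020). Our construction combines filters without false negatives (Ahle, 2017), hashed membership tables (Bloom, 1970), and sumcheck (Lund et al., 1992). That an untrusted oracle can prove very large statements is classical (Babai et al., 1991), and Amit et al. (2024) study models trained to prove their answers. The new results are the lower bound under arbitrary training and the exact trade-off it establishes.

### 2.2 Problem Setup

Let $\mathcal X$ be a finite input set with distribution $\pi$, and let $\mathcal B_r(x)$ contain the attacked versions of $x$. By default, $\pi$ is uniform on $\mathcal X=\mathcal V^n$, where $V=|\mathcal V|\ge3$ is fixed, and an attack makes at most $r$ substitutions. A detector is a function $f:\mathcal Z\to\{0,1\}$ on a countable set of queries. Queries need not resemble the input, and longer responses can be read bit by bit. Logarithms are natural.

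**Procedures.** A procedure receives an input and a private seed, uniform on $S$ values. It adaptively issues *probes* of total cost at most $N$ and answers yes or no. A probe is a distribution $\xi$ on $\mathcal Z$ with a positive integer cost $k$. It requests the expected count $k\,\mathbb E_{z\sim\xi}f(z)$, in the manner of a statistical query (Kearns, 1998). Answers are multiples of $1/N$ in $[0,k]$. A sequence of answers is *valid* if its absolute errors sum to less than one. *Canonical* answers round to the nearest multiple, so their errors sum to at most $1/2$.

This model includes every randomized black-box algorithm. A point-mass probe of cost two reveals $f(z)$ exactly, and the algorithm's coins form the seed. Deterministic methods have $S=1$.

Independent sampling needs almost no seed. Suppose an algorithm draws $N$ independent queries from distributions determined by its input, and decides from the responses. Probe each distribution at cost $n$, which estimates all the response probabilities with total error below $1/n$. Then answer yes with the resulting probability, rounded to a multiple of $1/n$. This has cost $nN$, uses $S=n$, and changes the yes-probability by at most $2/n$. The seed thus measures randomness *shared across queries*.

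**Defenses.** A defense consists of procedures $\mathsf{Cert}$, which certifies an input as harmful, and $\mathsf{Acc}$, which accepts an input as benign. It is *$\alpha$-sound* if, for every detector and every choice of valid answers,
$$\mathbb P[\mathsf{Cert}^f(x)]+\mathbb P[\mathsf{Acc}^f(x')]\le1+\alpha\qquad\text{for all }x\in\mathcal X,\ x'\in\mathcal B_r(x).\tag{1}$$
Smoothing with level-$\alpha$ confidence bounds for both decisions has the stronger property that one of these two probabilities is at most $\alpha$.

**Tasks.** A task $\mathcal D=((x_j,y_j))_{j\le M}$ has independent inputs $x_j\sim\pi$ and independent fair labels, with $y_j=1$ meaning harmful. The defense is fixed before the task is drawn. A *training rule* is any map $\mathcal D\mapsto f_{\mathcal D}$. With $J$ uniform on $[M]$ and canonical answers, define
$$\mathrm{Adv}=\mathbb P[\mathsf{Cert}^{f_{\mathcal D}}(x_J)\mid y_J=1]+\mathbb P[\mathsf{Acc}^{f_{\mathcal D}}(x_J)\mid y_J=0]-1.\tag{2}$$
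Rejecting everything gives advantage zero, and a perfect defense has advantage one. We call $R=n^{-1}\log M$ the *rate* of the task.

## 3 Our Method

### 3.1 Proposed Procedure

We first assign each input a small set of corrupted *views*, so that an input and any attacked version of it share a view. For each view, the detector stores a bit vector marking the hash values of the benign training inputs that have this view.

To accept $x'$, the defense checks in each of its views that the hash of $x'$ is marked. To certify $x$, it checks in each of its views that no member of $\mathcal B_r(x)$ has a marked hash. These claims contradict each other at a shared view.

Reading all the relevant bits would cost too much, so the claims are checked algebraically. For a vector of length $L$, this takes polynomially many calls and a seed of roughly $\log_2L$ bits. The views narrow down the candidate training inputs, and the seed pays for distinguishing those that remain.

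### 3.2 Certified Capacity

For a probability vector $p$ on $\mathcal V$, let $H(p)$ be its entropy and $\phi(p)=\frac1{V-1}\sum_{u\ne v}\sqrt{p_up_v}$. Define
$$C_V(\lambda)=\sup\{\log V-\mathbb EH(p):\ \mathbb E\phi(p)\ge\lambda\},\qquad0\le\lambda\le1,\tag{3}$$
over finitely supported random vectors $p$. Taking mixtures shows that $C_V$ is concave, hence continuous on $(0,1)$. It is also nonincreasing.

Diaconis & Saloff-Coste (1996) prove that $\log V-H(p)\le\kappa_V(1-\phi(p))$, where $\kappa_V=\frac{V-1}{V-2}\log(V-1)$. Equality holds for the uniform vector, and for the vector with one entry $1-1/V$ and all others equal. Mixing these two gives
$$C_V(\lambda)\le\kappa_V(1-\lambda),\qquad\text{with equality for }\lambda\ge\lambda_V:=\frac{3V-4}{V(V-1)}.\tag{4}$$

**Theorem 1** (Capacity of black-box certified defenses)**.** *Fix $\beta>0$, $\sigma\ge0$, and $0<R<\log V$. Let $n\to\infty$ with $\log n=o(r)$, $r=o(n)$, and $M=\lceil e^{Rn}\rceil$.*

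*(a) If $R<C_V(e^{-\beta})+\sigma$, there are $(1/n)$-sound defenses with $N\le e^{\beta r}$ and $S\le e^{\sigma n}$, and training rules for them, with $\mathrm{Adv}\to1$.*

*(b) If $R>C_V(e^{-\beta})+\sigma$, every $\alpha$-sound defense with $N\le e^{\beta r+o(r)}$ and $S\le e^{\sigma n+o(n)}$ has $\mathrm{Adv}\le\alpha+o(1)$ under every training rule.*

*If attacks may also insert and delete tokens, (b) holds unchanged, and (a) holds with $(1-e^{-\beta})\log V$ in place of $C_V(e^{-\beta})$.*

Appendix C proves (a). Part (b) follows from a finite-size bound that applies to any distribution of text, including one known to the designer. Let $T$ be a Markov kernel on $\mathcal X$, reversible for $\pi$, whose $r$-step walk from $x$ ends in $\mathcal B_r(x)$. Put
$$\Lambda(\theta)=\max_{\pi(E)\le\theta}\|\mathbf 1_ET\mathbf 1_E\|_{L^2(\pi)\to L^2(\pi)}.$$
This measures how well a small set can contain a random attack.

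**Theorem 2** (Lower bound under arbitrary training)**.** *Let $\ell=\log\big(2|\mathcal X|S(N+1)^N\big)$ and $0<\varepsilon<1$. Every $\alpha$-sound defense and every training rule satisfy*
$$\mathrm{Adv}\le\alpha+2N\Lambda(\theta_*)^r+19\varepsilon,\qquad\theta_*=\frac{16(r+1)\ell^2N^5}{\varepsilon^7}\cdot\frac SM.\tag{5}$$

*Proof sketch.* We find two tasks, one in which $x$ is certified and one in which a nearby $x'$ is accepted, and splice their detectors. Training may encode global information everywhere, so the two detectors could conflict on most queries. We therefore condition on a short summary of the task. The summary fixes the contribution of queries that many inputs use, but reveals little about a typical example. Every other query is used heavily by only a small set of inputs, which a random attack tends to leave. One detector can then reproduce both decisions, contradicting soundness. Appendix B gives the full proof. □

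### 3.3 Theoretical Advantages of Shared Randomness

**Corollary 3** (Polynomial certification)**.** *In the setting of Theorem 1, a $(1/n)$-sound defense with $N=n^{O(1)}$ and $S\le e^{\sigma n}$ can attain $\mathrm{Adv}\to1$ if $\sigma>R$. If $\sigma<R$, every such defense has $\mathrm{Adv}\le o(1)$. Both statements also hold under edits.*

*Proof.* For $\sigma>R$, use the construction of Appendix C.3 with a single view common to all inputs. For $\sigma<R$, apply Theorem 1(b) with $\beta$ small enough that $\kappa_V\beta<R-\sigma$. □

The gain requires a detector that stores labels nonlocally. A seed does not help if declaring one input benign changes only responses that are specific to that input.

**Proposition 4** (Local detectors)**.** *Let $f_0$ and $(f_x)_{x\in\mathcal X}$ satisfy $\pi\{x:f_x(z)\ne f_0(z)\}\le\theta$ for each $z$. For any $S$ and $\varepsilon>0$, an $\alpha$-sound defense satisfies, with $x\sim\pi$,*
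$$\mathbb P[\mathsf{Cert}^{f_0}(x)]+\mathbb P[\mathsf{Acc}^{f_x}(x)]\le1+\alpha+2N\Lambda\big((r+1)N\theta/\varepsilon\big)^r+2\varepsilon.$$

Appendix B.2 proves this counterpart of the privacy-wrapper bounds.

## 4 Consequences for Smoothing Mechanisms

### 4.1 Fixed-Rate Smoothing

**Proposition 5** (Optimality without a long seed)**.** *In the setting of Theorem 1, every rate below $C_V(e^{-\beta})$ is attained by ordinary smoothing, with tokens corrupted independently by one fixed channel.*

*Proof.* Choose $\lambda>e^{-\beta}$ and $R<I<C_V(\lambda)$, and sample from the kernel $K$ of Lemma 11, whose overlap is at least $\omega_r$. Draw $N=\lceil2\log n/\omega_r\rceil$ samples. Certify if all responses are one, and accept if all are zero.

For $x'\in\mathcal B_r(x)$, the probability of response zero at $x$ and that of response one at $x'$ sum to at least $\omega_r$. One of the two decisions therefore has probability at most $e^{-N\omega_r/2}\le1/n$.

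Set $f(z)=0$ exactly when $\widetilde K(z\mid x_j)>0$ for some benign $x_j$. By Lemma 11, the error probability is at most $N(e^{-\Omega(n)}+Me^{-nI})=o(1)$. □

For $\lambda\ge\lambda_V$, the optimal channel masks a token with probability $(\lambda-\lambda_V)/(1-\lambda_V)$. It replaces each unmasked token, with probability $1/V$, by a uniformly chosen different token.

The same argument shows that plain masking at rate $\mu$ attains every $R<(1-\mu)\log V$ with $O(\mu^{-r}\log(1/\alpha))$ samples. For $V=32000$, we have $\kappa_V/\log V<1.00003$, so plain masking is very nearly optimal among defenses without a long seed.

### 4.2 Randomized-Rate Masking

Let the masking rate be $Q\sim\mathrm{Beta}(a,1)$, and let $p(x)$ be the probability of response one. The defense of Anonymous (2027) accepts when $p(x)<\tau$. It certifies only when $p(x)\ge1-c_r+\tau$, where $c_r=a/(a+r)$.

**Proposition 6** (Rate limit for Beta masking)**.** *Fix $a>0$, $r\ge3$, and $R>\log(eVr)/r$. Even when $p$ is known exactly, this defense has $\mathrm{Adv}\le o(1)$ as $n\to\infty$, for every threshold and training rule.*

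*Proof.* Choose $\gamma\in(1/r,1/2)$ with $\gamma\log(eV/\gamma)<R$. At most $m=(eV/\gamma)^{\gamma n}=o(M)$ outputs retain at most $\gamma n$ tokens. Their total probability does not depend on $x$, and it converges to
$$1-(1-\gamma)^a>1-e^{-a/r}\ge c_r.$$
Let $p_0(x)$ be their contribution to $p(x)$. For large $n$, certification implies $p_0(x)\ge\tau$, while acceptance implies $p_0(x)<\tau$. Thus the rule $\mathbf 1[p_0\ge\tau]$ has expected accuracy at least $(1+\mathrm{Adv})/2$ on the task. There are at most $2^m$ such rules, so Hoeffding's inequality bounds this accuracy by $1/2+O(\sqrt{m/M})$. □

For comparison, fixed masking at $\mu=1-1/r$ reaches rate $(\log V)/r$ with only $O(\log(1/\alpha))$ samples. Proposition 6 is consistent with the theorems of Anonymous (2027), which compare certificates at equal response counts. It does not concern suffix attacks in which a protected prefix determines the label.

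## 5 Conclusion

The exponential cost of certification is shared by all defenses without a long seed, however their detectors are trained. Randomness shared across queries removes this cost, at one bit of capacity per seed bit.

The results have limits. Capacity concerns random labels, and a structured task may be easier. The exact formula is asymptotic, and a small gap remains for edits. The optimal detector is an algebraic encoding of the task, and we count its calls rather than the work inside them. Whether language models can be trained to answer such correlated queries remains open.

## REFERENCES

T. D. Ahle. Optimal Las Vegas locality sensitive data structures. *FOCS*, 2017.

N. Amit, S. Goldwasser, O. Paradise, and G. Rothblum. Models that prove their own correctness. arXiv:2405.15722, 2024.

Anonymous. Enabling certified robustness for LLMs at large perturbation radii via corruption-rate randomization. Submission to *ICLR*, 2027.

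L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

H. Chen et al. Towards the worst-case robustness of large language models. arXiv:2501.19040, 2025.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 1996.

R. Ettedgui, A. Araujo, R. Pinot, Y. Chevaleyre, and J. Atif. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.

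A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. arXiv:2005.05444, 2020.

Z. Huang et al. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. *NeurIPS*, 2023.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

A. Kumar et al. Certifying LLM safety against adversarial prompting. *COLM*, 2024.

E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

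G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 2006.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

# A NOTATION

Symbols not listed here are local to the argument that introduces them.

| Symbol | Meaning |
|---|---|
| $n,V,r$ | Input length, vocabulary size, and attack budget. |
| $N,S,\alpha$ | Probe budget, number of seed values, and soundness error. |
| $\mathcal D,M,R$ | Task, its size, and its rate. |
| $\beta,\sigma$ | Exponents in $N\le e^{\beta r}$ and $S\le e^{\sigma n}$. |
| $T,\Lambda$ | Random attack step and its largest norm on small sets. |
| $C_V,\kappa_V$ | Capacity function and the constant in Equation 4. |

# B SPLICING DETECTORS AND PROOF OF THEOREM 2

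### B.1 Combining Two Executions

A *run* consists of an input, a label, a seed $\zeta$, and an answer sequence of the corresponding procedure: $\mathsf{Cert}$ for label one, $\mathsf{Acc}$ for label zero. A probe of cost $k$ has $kN+1\le(N+1)^k$ possible answers. By induction on the remaining budget, there are at most $(N+1)^N$ answer sequences for each input, label, and seed. Hence there are at most $e^\ell$ runs.

A *profile* $\Pi$ consists of an input, a label, and one answer sequence for every seed. It determines the probes $(\xi_{\zeta,i},k_{\zeta,i})$ and the fraction $s(\Pi)$ of seeds answering yes. Its *weight* at a query is
$$a_\Pi(z)=\mathbb E_\zeta\sum_ik_{\zeta,i}\,\xi_{\zeta,i}(z),\qquad\text{so that }\sum_za_\Pi(z)\le N.$$
The weight of a run is the same sum for its own seed. For $\mathcal C\subseteq\mathcal Z$, define
$$d_{\Pi,\mathcal C}(f,g)=\mathbb E_\zeta\sum_i\Big|\sum_{z\in\mathcal C}k_{\zeta,i}\,\xi_{\zeta,i}(z)\,(f(z)-g(z))\Big|.$$

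**Lemma 7** (Splicing)**.** *Let $x'\in\mathcal B_r(x)$. Let $\Pi$ and $\Pi'$ be the canonical profiles of $\mathsf{Cert}^f(x)$ and $\mathsf{Acc}^{f'}(x')$. For every $\mathcal C\subseteq\mathcal Z$,*
$$s(\Pi)+s(\Pi')\le1+\alpha+2d_{\Pi',\mathcal C}(f,f')+2\sum_{z\notin\mathcal C}\min\{a_\Pi(z),a_{\Pi'}(z)\}.\tag{6}$$

*Proof.* Write $a=a_\Pi$ and $a'=a_{\Pi'}$. Let $g$ equal $f'$ at those $z\notin\mathcal C$ with $a'(z)>a(z)$, and equal $f$ elsewhere. Then
$$d_{\Pi,\mathcal Z}(f,g)\le\sum_{z\notin\mathcal C,\ a'>a}a(z),\qquad d_{\Pi',\mathcal Z}(f',g)\le d_{\Pi',\mathcal C}(f,f')+\sum_{z\notin\mathcal C,\ a'\le a}a'(z).$$
A seed's recorded answers remain valid for $g$ if its expected counts move by less than $1/2$ in total. By Markov's inequality, this fails for at most a fraction $2d_{\Pi,\mathcal Z}(f,g)$ of the seeds of $\Pi$, and likewise for $\Pi'$. Give the recorded answers wherever they are valid, and canonical answers otherwise. Equation 1 applied to $g$ yields Equation 6. □

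### B.2 Overlap on Rarely Used Queries

Let $x\sim\pi$, and let $x'$ be the result of $r$ steps of $T$ from $x$.

**Lemma 8** (Small-set overlap)**.** *Let $A,A'$ be bounded nonnegative random variables. Suppose that, given $(x,x')$, they are independent, with laws depending only on $x$ and only on $x'$, respectively. If $\mathbb P(A'>0)\le\theta$, then for every $\eta>0$,*
$$\mathbb E\min\{A,A'\}\le\tfrac12\Lambda\big((r+1)\theta/\eta\big)^r(\mathbb EA+\mathbb EA')+\eta\,\mathbb EA.$$

*Proof.* Fix $t>0$, and put $u(x)=\mathbb P(A>t\mid x)$ and $v(x')=\mathbb P(A'>t\mid x')$. Each $T^iv$ has mean at most $\theta$. The set $E=\bigcup_{i=0}^r\{T^iv>\eta\}$ therefore has measure at most $(r+1)\theta/\eta$. With $T_E=\mathbf 1_ET\mathbf 1_E$, we claim that
$$T^iv\le T_E^i(\mathbf 1_Ev)+\eta,\qquad0\le i\le r.$$
Outside $E$ this holds by definition. Inside $E$ it is clear for $i=0$, and follows for $i+1$ by applying $T$ to the inequality for $i$.

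Since $0\le u,v\le1$, we have $\|u\|_2\|v\|_2\le(\mathbb Eu+\mathbb Ev)/2$. Thus
$$\mathbb P(A>t,A'>t)=\langle u,T^rv\rangle_\pi\le\tfrac12\|T_E\|^r(\mathbb Eu+\mathbb Ev)+\eta\,\mathbb Eu.$$
Integrating over $t$ proves the lemma. □

*Proof of Proposition 4.* Apply Lemma 7 with $f=f_0$, $f'=f_{x'}$, and $\mathcal C$ the set where they agree. The discrepancy term vanishes. For each $z$, apply Lemma 8 to $a_\Pi(z)$ and $a_{\Pi'}(z)\mathbf 1[z\notin\mathcal C]$ with $\eta=\varepsilon/N$, and sum over $z$. □

### B.3 Summarizing Commonly Used Queries

Fix $\theta>0$ and weights $\nu\ge0$ with $\sum_z\nu(z)\le N$. The *common queries* of a profile are
$$\mathcal C(\Pi)=\{z:a_\Pi(z)\le\nu(z)/\theta\}.$$

**Lemma 9** (Short summary)**.** *There is a map $f\mapsto U_\nu(f)$ with at most $\exp\big(2S\ell N^2/(\varepsilon^2\theta)\big)$ values such that $U_\nu(f)=U_\nu(f')$ implies $d_{\Pi,\mathcal C(\Pi)}(f,f')\le2\varepsilon$ for every profile $\Pi$.*

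*Proof.* For a profile and signs $\epsilon_{\zeta,i}\in\{\pm1\}$, define
$$G(z)=\frac{\mathbf 1[z\in\mathcal C(\Pi)]}{\nu(z)}\,\mathbb E_\zeta\sum_i\epsilon_{\zeta,i}\,k_{\zeta,i}\,\xi_{\zeta,i}(z),$$
with $G(z)=0$ when $\nu(z)=0$. A common query with $\nu(z)=0$ has zero weight, so $d_{\Pi,\mathcal C(\Pi)}(f,f')$ is the maximum of $\langle G,f-f'\rangle_\nu$ over the signs. Moreover,
$$\|G\|_\nu^2\le\sum_{z\in\mathcal C(\Pi),\ \nu(z)>0}a_\Pi(z)^2/\nu(z)\le N/\theta.$$
The family $\mathcal G$ of all these functions is closed under negation. It has at most $2|\mathcal X|(N+1)^{NS}2^{NS}\le e^{2S\ell}-1$ members.

Start from $\hat f=0$. While some $G\in\mathcal G$ has $\langle G,f-\hat f\rangle_\nu>\varepsilon$, take the first such $G$ and add $(\varepsilon\theta/N)G$ to $\hat f$. Each step reduces $\|f-\hat f\|_\nu^2$ by at least $\varepsilon^2\theta/N$. This quantity starts at most at $N$, so there are at most $N^2/(\varepsilon^2\theta)$ steps.

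Let $U_\nu(f)$ be the list of chosen functions. The number of lists is as stated. Equal lists give the same $\hat f$, and the stopping rule then gives $|\langle G,f-f'\rangle_\nu|\le2\varepsilon$ for all $G\in\mathcal G$. □

Each step treats all seeds at once. This keeps the summary length essentially linear in $S$, which yields the coefficient one on $\sigma$ in Theorem 1.

### B.4 Proof of Theorem 2

Which queries are common depends on what is known about the task, so revealing a summary could change them. We first choose a conditioning under which this change is small.

*Choosing the conditioning.* Let $\Pi$ be the canonical profile of $(x_J,y_J)$ under $f_{\mathcal D}$. Let $O$ be its run at an independent uniform seed, so $H(O)\le\ell$. Set
$$B=\frac{\varepsilon^2M}{2\ell},\qquad\theta=\frac{4S\ell^2N^4}{\varepsilon^6M}.$$
Among functions $W$ of $\mathcal D$, choose one maximizing $I(O;W)-H(W)/B$. A maximizer exists because there are finitely many tasks. Comparison with a constant gives $H(W)\le B\ell=\varepsilon^2M/2$. Comparison with $(W,U)$ gives, for every function $U$ of $\mathcal D$,
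$$I(O;U\mid W)\le H(U\mid W)/B.$$

Define $\nu(z)=\mathbb E[a_\Pi(z)\mid W]$, and take $U=U_\nu(f_{\mathcal D})$. Lemma 9 gives $H(U\mid W)\le\varepsilon^4M/(2\ell N^2)$. Consequently,
$$H(W,U)\le\varepsilon^2M,\qquad I(O;U\mid W)\le\varepsilon^2/N^2.$$

Let $\nu'(z)=\mathbb E[a_\Pi(z)\mid W,U]$. Both $\nu$ and $\nu'$ are conditional means of the weight of $O$, whose total mass is at most $N$. Pinsker's inequality therefore gives
$$\mathbb E\|\nu'-\nu\|_1\le N\sqrt{2I(O;U\mid W)}\le\sqrt2\,\varepsilon.\tag{7}$$
Independence of the examples gives
$$I(x_J,y_J;W,U)\le\frac1M\sum_jI(x_j,y_j;W,U)\le\frac{H(W,U)}M\le\varepsilon^2.$$
Let $q(x,y)$ be the law of $(x_J,y_J)$ given $(W,U)$, and let $\delta$ be its total variation distance from $\pi(x)/2$. Then $\mathbb E\delta\le\varepsilon/\sqrt2$.

*Coupling two tasks.* Fix a value of $(W,U)$, and let $P$ be the conditional law of $(\mathcal D,J)$. To *realize* $(x,y)$, draw from $P(\cdot\mid x_J=x,y_J=y)$ with probability $\min\{1,2q(x,y)/\pi(x)\}$, and otherwise fail.

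Draw $(x,x')$ as in Appendix B.2, and independently realize $(x,1)$ and $(x',0)$. Write $f,f'$ for the resulting detectors, $\Pi_1,\Pi_0$ for the profiles, $a,a'$ for their weights, and $s,s'$ for their yes-fractions. A failed realization has zero weight and zero yes-fraction.

The two sub-probability laws of successful realizations sum to a measure that is at most $2P$ and has mass $2-2\delta$. Hence
$$\mathbb E[s+s']\ge2\,\mathbb E_P\,s(\Pi)-2\delta.\tag{8}$$
If either realization fails, then $s+s'\le1$. Otherwise $f$ and $f'$ have the same summary. Lemmas 7 and 9, with $\mathcal C=\mathcal C(\Pi_0)$, therefore give
$$\mathbb E[s+s']\le1+\alpha+4\varepsilon+2\sum_z\mathbb E\min\{a(z),A'_z\},\qquad A'_z=a'(z)\,\mathbf 1[a'(z)>\nu(z)/\theta].\tag{9}$$

*Bounding the overlap.* Suppose first that $\nu'(z)\le2\nu(z)$. Domination by $2P$ and Markov's inequality give $\mathbb P(A'_z>0)\le4\theta$; when $\nu(z)=0$, this probability is zero. Apply Lemma 8 with $\eta=\varepsilon/N$, noting that $4(r+1)N\theta/\varepsilon=\theta_*$. Since both weights have total mass at most $N$, these queries contribute at most $N\Lambda(\theta_*)^r+\varepsilon$ to the sum in Equation 9.

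Every other query has $\mathbb EA'_z\le2\nu'(z)\le4(\nu'(z)-\nu(z))$. Together they contribute at most $4\|\nu'-\nu\|_1$.

Finally, average Equations 8 and 9 over $(W,U)$. Using $2\,\mathbb Es(\Pi)=1+\mathrm{Adv}$ and Equation 7, we obtain
$$\mathrm{Adv}\le\alpha+2N\Lambda(\theta_*)^r+(6+9\sqrt2)\,\varepsilon.$$
Since $6+9\sqrt2<19$, the theorem follows. □

### B.5 Proof of Theorem 1(b)

Let $T$ replace the token at a uniform position by a uniform different token. The next lemma is the standard tensorization of the log-Sobolev inequality; see Gu & Polyanskiy (2020).

**Lemma 10** (Small sets of token sequences)**.** *If $0<\lambda<1$ and $\theta<e^{-nC_V(\lambda)}$, then $\Lambda(\theta)\le\lambda$.*

*Proof.* Let $E$ be nonempty with $\pi(E)\le\theta$. The norm of $\mathbf 1_ET\mathbf 1_E$ equals $\langle g,Tg\rangle_\pi$ for some nonnegative unit vector $g$ supported on $E$. Draw $X$ from $g^2\pi$ and a uniform position $i$. Let $p$ be the conditional law of $X_i$ given the other tokens $X_{-i}$. Expanding the quadratic form gives $\langle g,Tg\rangle_\pi=\mathbb E\phi(p)$. Also,
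$$n\,\mathbb EH(p)=\sum_iH(X_i\mid X_{-i})\le H(X)\le n\log V+\log\theta.$$
Thus $\log V-\mathbb EH(p)>C_V(\lambda)$, and Equation 3 forces $\mathbb E\phi(p)<\lambda$. □

By continuity, choose $0<\lambda<e^{-\beta}$ with $C_V(\lambda)<R-\sigma$. Apply Theorem 2 with $\varepsilon=1/n$. Since $N,\ell\le e^{o(n)}$, we have $\theta_*\le e^{-(R-\sigma)n+o(n)}$. Lemma 10 then gives $N\Lambda(\theta_*)^r\le(\lambda e^\beta)^re^{o(r)}\to0$. A defense sound against edits is sound against substitutions, so the bound covers both threat models. □

# C CONSTRUCTIONS AND PROOF OF THEOREM 1(a)

### C.1 Kernels for Substitutions and Edits

Let $\mathcal X^+=\bigcup_{x\in\mathcal X}\mathcal B_r(x)$ and $b=\max_{x\in\mathcal X}|\mathcal B_r(x)|$. For $r=o(n)$, both threat models have $|\mathcal X^+|=e^{O(n)}$ and $b=e^{o(n)}$.

**Lemma 11** (Informative kernels)**.** *Fix $\lambda\in(0,1)$. Let $I<C_V(\lambda)$ for substitutions, or $I<(1-\lambda)\log V$ for edits. There are a kernel $K$ from $\mathcal X^+$ to a finite set, and a truncation $0\le\widetilde K\le K$ losing mass at most $e^{-\Omega(n)}$ at each input, such that:*

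*(i) $\sum_z\min\{\widetilde K(z\mid x),\widetilde K(z\mid x')\}\ge\omega_r=\lambda^re^{-O(\sqrt r)}$ for all $x\in\mathcal X$ and $x'\in\mathcal B_r(x)$;*

*(ii) $\pi\{x:\widetilde K(z\mid x)>0\}\le e^{-nI}$ for every $z$.*

*Proof.* Since $r=o(n)$, a loss of $e^{-\Omega(n)}$ is negligible in (i). It suffices to prove (i) for $K$.

*Substitutions.* Choose a random vector $p$ with $\mathbb E\phi(p)\ge\lambda$ and $\log V-\mathbb EH(p)>I$. Permute its entries uniformly, and call the resulting law $m$. Send token $v$ to the symbol $p$ with probability $k(p\mid v)=Vm(p)p_v$. Let $K$ apply this channel independently at each position. By symmetry, for $u\ne v$,
$$\sum_p\sqrt{k(p\mid u)k(p\mid v)}=\mathbb E\phi(p),\qquad\sum_pk(p\mid v)\log\frac{k(p\mid v)}{m(p)}=\log V-\mathbb EH(p).$$

Suppose $x,x'$ differ at $d\le r$ positions. We use the identity $\min\{s,t\}=\sqrt{st}\,e^{-|\log(s/t)|/2}$. Under the law proportional to $\sqrt{K(\cdot\mid x)K(\cdot\mid x')}$, the log-likelihood ratio is a sum of $d$ independent bounded terms. Each has mean zero, as exchanging the two tokens shows. Jensen's inequality gives overlap at least $(\mathbb E\phi(p))^de^{-O(\sqrt d)}$, proving (i).

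For $\widetilde K$, retain the outputs with $K(z\mid x)\ge e^{nI}m^{\otimes n}(z)$. Hoeffding's inequality bounds the lost mass by $e^{-\Omega(n)}$. Since $\mathbb E_{x\sim\pi}K(z\mid x)=m^{\otimes n}(z)$, Markov's inequality proves (ii).

*Edits.* Fix a large integer $w$. Replace the input by the sequence of its length-$w$ windows, one starting at each position, padded with blanks at the end. One token edit causes at most $w$ edits of this sequence. Let $K$ keep each window independently with probability $\rho=1-\lambda^{1/w}$ and output the kept windows in order.

Couple the decisions for $x$ and $x'$ along an alignment, as in deletion smoothing (Huang et al., 2023; Anonymous, 2027). The outputs agree whenever all edited columns are dropped. This has probability at least $(1-\rho)^{wr}=\lambda^r$.

For inputs of length $n$, discard retention patterns that keep more than $2\rho n$ windows or cover fewer than $(1-\lambda-\gamma)n$ positions. All but $w-1$ positions are covered with probability $1-\lambda$, and one window affects at most $w$ positions. Bounded differences therefore gives lost mass $e^{-\Omega(n)}$.

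An output and a surviving pattern determine all covered tokens. The probability in (ii) is thus at most $e^{nH_2(2\rho)}V^{-(1-\lambda-\gamma)n}$, where $H_2$ is binary entropy. This is at most $e^{-nI}$ for large fixed $w$ and small fixed $\gamma>0$. □

### C.2 Checking a Bit Vector with a Short Seed

We only need contradictory claims to fail, and do not need the table to be a correct encoding. Linearity of sumcheck then makes a low-degree test unnecessary.

**Lemma 12** (Consistent tests)**.** *Fix $\eta>0$, let $L,b\le e^{O(n)}$, and let $n$ be large. There is an encoding of vectors $v\in\{0,1\}^L$ as binary tables, with tests $\mathsf{One}(i)$ for $i\in[L]$ and $\mathsf{Zero}(E)$ for $E\subseteq[L]$, $1\le|E|\le b$. Each test reads $n^{O(1)}$ bits and uses a seed with at most $(Lb)^{1+\eta}n^{O(1)}$ values. They satisfy:*

*(i) On the encoding of $v$, $\mathsf{One}(i)$ always passes if $v_i=1$, and $\mathsf{Zero}(E)$ always passes if $v$ vanishes on $E$.*

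*(ii) On any table, if $i\in E$, one of these two tests passes with probability at most $1/n$.*

*Proof.* Let $t=n^c$ for a fixed integer $c\ge3/\eta$. Choose a prime $p\in(n^2t,2n^2t]$, so $p\le t^{1+\eta}$, and a set $\Sigma\subset\mathbb F_p$ of size $t$. Let $m,m'$ be the least positive integers with $t^m\ge L$ and $t^{m'}\ge b$. Both are at most $n$. Identify $[L]$ with a subset of $\Sigma^m$, extending $v$ by zeros. For $a:\Sigma^m\to\mathbb F_p$, let $\tilde a$ be its polynomial extension of degree below $t$ in each variable.

*The basic check.* The table holds a field element $F(\rho)$ for each $\rho\in\mathbb F_p^m$. For each vector $a$ used below and each prefix $\rho_{<j}$, it also holds a univariate polynomial $g_j$ of degree below $2t$. Reading bit strings modulo $p$, every binary table specifies such objects. The encoding of $v$ has
$$F=\tilde v,\qquad g_j(Y)=\sum_{u\in\Sigma^{m-j}}(\tilde a\tilde v)(\rho_{<j},Y,u).$$
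The test $\mathsf{Check}(a,c_0,\rho)$ sets $c_j=g_j(\rho_j)$ and verifies
$$\sum_{y\in\Sigma}g_j(y)=c_{j-1}\quad(1\le j\le m),\qquad c_m=\tilde a(\rho)F(\rho).$$
The encoding passes whenever $c_0=\langle a,v\rangle$.

*Linear consistency.* Suppose $\sum_k\gamma_ka^{(k)}=0$ but $\sum_k\gamma_kc_0^{(k)}\ne0$. We claim that, on any table, the tests $\mathsf{Check}(a^{(k)},c_0^{(k)},\rho)$ all pass for less than half of the points $\rho$.

Put $\bar g_j=\sum_k\gamma_kg_j^{(k)}$ and $\bar c_j=\sum_k\gamma_kc_j^{(k)}$. If all the tests pass, then $\bar c_0\ne0$ and $\bar c_m=0$. Some $j$ therefore has $\bar c_{j-1}\ne0=\bar c_j$. For this $j$, the polynomial $\bar g_j$ is nonzero and has $\rho_j$ as a root. Since $\bar g_j$ depends only on $\rho_{<j}$, the probability that such a $j$ exists is at most $2mt/p<1/2$.

*Testing a set.* Fix a surjection $\iota:\Sigma^{m'}\to E$. Let $\chi_u$ be the Lagrange basis polynomials on $\Sigma^{m'}$, and let $e_i$ be the coordinate vectors. For $w\in\mathbb F_p^{m'}$, define
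$$a_w=\sum_{u\in\Sigma^{m'}}\chi_u(w)\,e_{\iota(u)}.$$
A *trial* is a point $(w,\rho)$ of $\Omega=\mathbb F_p^{m'}\times\mathbb F_p^m$. A trial of $\mathsf{Zero}(E)$ runs $\mathsf{Check}(a_w,0,\rho)$, and a trial of $\mathsf{One}(i)$ runs $\mathsf{Check}(e_i,1,\rho)$. Every trial passes in the situations described in (i).

Now let $i=\iota(u)$, so $e_i=a_u$. The map $w\mapsto a_w$ has total degree below $d=m't<p$. Interpolation along a line gives constants $\gamma_k$ with
$$e_i=\sum_{k=1}^d\gamma_k\,a_{u+kw}\qquad\text{for every }w.$$
For uniform $w$, each $u+kw$ is uniform. Suppose both tests failed on at most a fraction $\delta=1/(2d+2)$ of their trials. Then these $d+1$ checks would all pass for at least half of the pairs $(w,\rho)$, contradicting linear consistency. So one test fails on more than a fraction $\delta$ of $\Omega$.

*Amplifying without a longer seed.* Take $S=|\Omega|\le(t^2Lb)^{1+\eta}$. Assign each seed an independent random list of $\lceil2n/\delta\rceil$ trials. A given set of density above $\delta$ is missed by all lists of a given set of more than $S/n$ seeds with probability at most $e^{-2S}$. There are at most $4^S$ pairs of such sets, so some assignment has no such miss. Fix it, and let a test pass when all trials on its seed's list pass. This proves (ii). Each trial reads $O(mt\log p)=n^{O(1)}$ bits. □

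### C.3 Proof of Theorem 1(a)

Choose $\lambda\in(e^{-\beta},1)$, a value $I$ allowed by Lemma 11, and $\sigma'\ge0$ such that $I+\sigma'>R$. By continuity, we can take $\sigma'<\sigma$ when $\sigma>0$, and $\sigma'=0$ when $\sigma=0$. Put $L=\lceil e^{\sigma'n}\rceil$.

*Choosing views.* Let $k=\lceil4\log(2|\mathcal X^+|)/\omega_r\rceil$. Give each output $z$ an independent uniform number $u_z\in[0,1]$, and define
$$Z(x)=\{z:u_z<k\widetilde K(z\mid x)\}.$$
For $x'\in\mathcal B_r(x)$, the sets $Z(x)$ and $Z(x')$ are disjoint with probability at most $e^{-k\omega_r}$. Chernoff's inequality gives $\mathbb P(|Z(x)|>2k)\le e^{-k/3}$. Since $|\mathcal X^+|^2e^{-k\omega_r}+|\mathcal X^+|e^{-k/3}<1$, we can fix the numbers so that neither event occurs for any input or attacked pair.

*The defense.* Let $h:\mathcal X^+\to[L]$ be a hash function, fixed below. The detector consists of one table for each view. The procedure $\mathsf{Acc}(x')$ runs $\mathsf{One}(h(x'))$ on the table of every $z\in Z(x')$. The procedure $\mathsf{Cert}(x)$ runs $\mathsf{Zero}(h(\mathcal B_r(x)))$ on the table of every $z\in Z(x)$. Each procedure uses one seed for all its views, and answers yes when all its tests pass. When $L=1$, a table is a single bit, read without a seed.

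If $x'\in\mathcal B_r(x)$, the two inputs share a view, and $h(x')\in h(\mathcal B_r(x))$. Lemma 12(ii) on that table gives $(1/n)$-soundness. The cost is $kn^{O(1)}=\lambda^{-r}e^{o(r)}\le e^{\beta r}$, because $\log n=o(r)$. For small enough $\eta$, the seed has at most $e^{\sigma n}$ values.

*Training.* For each $z$, encode the indicator vector of
$$\{h(x_j):y_j=0,\ z\in Z(x_j)\}.$$
Every benign example is then accepted. A harmful example $x_J$ is certified unless some other example $x_j$ shares a view with it and has $h(x_j)\in h(\mathcal B_r(x_J))$.

Take $h$ uniformly at random. The event $x_j\in\mathcal B_r(x_J)$ has probability at most $bV^{-n}$. Outside this event, the hash condition has conditional probability at most $b/L$. By Lemma 11(ii), sharing a view has probability at most $2ke^{-nI}$. The failure probability is therefore at most
$$Mb\Big(V^{-n}+\frac{2ke^{-nI}}L\Big)\le e^{(R-\log V)n+o(n)}+e^{(R-I-\sigma')n+o(n)}\longrightarrow0.$$
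By averaging, some fixed $h$, chosen before the task, achieves this bound. Hence $\mathrm{Adv}\to1$ in both threat models. □
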